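# The coefficients of suspended-tree facets of the equicut polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Souza and Laurent found two classes of facets of the equicut polytope of $K_{2p+1}$ whose supports consist of a suspended tree and a complete graph on three or five nodes. They suggested that the pattern continues, with a tree on $p-s$ nodes and a complete graph on $h=2s+3$ nodes, and left open the coefficients on the second component. We consider any tree that has at least five nodes and is not a star. We show that the pattern continues for every $s$ with coefficients $\pm1$ (and, in general, a nonzero right-hand side), and that fewer than $2s+3$ nodes never suffice. Our main result is that the largest coefficient a facet of this form can have on the $h$ nodes is $h^{(1/2-o(1))h^2}$. In the extremal examples the second component is connected, but we do not show that it is complete. It follows that the equicut and cut polytopes of $K_n$ have facets requiring integer coefficients of size $n^{(1/2-o(1))n^2}$. The constant $1/2$ is best possible, even among all 0/1-polytopes of the same dimension.

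## 1. Introduction

Let $K_n=(V,E)$ be the complete graph on $n$ nodes. For $U\subseteq V$, the *cut* $\delta(U)$ consists of the edges with exactly one end in $U$. It is an *equicut* if $|U|$ and $|V\setminus U|$ differ by at most one. The convex hulls of the incidence vectors of cuts and of equicuts are the *cut polytope* $P_C(K_n)$ and the *equicut polytope* $P_{EC}(K_n)$. Their facets supply the cutting planes used in graph partitioning. The *support* of an inequality is the graph formed by the edges with nonzero coefficient.

The study of $P_{EC}(K_n)$ began with Conforti, Rao and Sassano [4]. De Souza and Laurent [7] added several classes of facets, three of them built on the suspended trees of Boros and Hammer [3]. Two of these classes have disconnected supports. In $K_{2p+1}$, a suspended tree on $p$ nodes can be paired with a triangle, and one on $p-1$ nodes with a weighted $K_5$.

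In their concluding remarks, de Souza and Laurent propose a general family in which each further node removed from the tree is compensated by two more nodes in the complete component. They report that de Souza [6] obtained the case of $K_7$, and they identify the coefficients of the complete component as the difficulty.

We show that the proposed family exists and that its exchange rate of two nodes for one cannot be improved. We then determine how large the coefficients on the $2s+3$ nodes can be. All the facets in [7] have coefficients of order at most $n$. We find two-component facets that need integers of size
$$n^{n^2/2}\,2^{-O(n^2\log\log n)},$$
whereas no facet of $P_{EC}(K_n)$ or $P_C(K_n)$ needs more than $n^{n^2/2}$.

For general 0/1-polytopes of dimension $d$, the largest facet coefficient is $d^{(1/2+o(1))d}$. This follows from work of Alon and Vũ [1], who built on Håstad [9]; see Ziegler [11, Section 5]. Those polytopes are designed for the purpose. Our result shows that cut and equicut polytopes reach the same exponent. We know of no published lower bound even of order $2^{\Omega(n^2)}$ for them. The hypermetric facets, for instance, have coefficients $n^{O(n)}$ by Avis and Grishukhin [2]. We refer to [8] for the other known classes.

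Our construction takes one Alon–Vũ matrix and uses it many times in series within a single quadratic function. Packing a long chain of multiplications into few nodes is also the idea behind Newman's complexes with large torsion [10]. Here the additional difficulty is that the resulting inequality must be valid.

Section 2 collects the tools. Section 3 presents the explicit inequalities, and Section 4 the bounds on coefficients with their application to the cut polytope. The two main theorems are proved in Section 5, and Section 6 lists open questions.

## 2. Some preliminary results

A *quadratic* on a finite set $Y$ is a multilinear polynomial of degree at most two in variables $y_v$, $v\in Y$. We evaluate it on $\{0,1\}^Y$ and identify sets with their incidence vectors. For a quadratic $g$ in which $y_uy_v$ has coefficient $g_{uv}$, put
$$\langle d,d'\rangle_g=\sum_{\{u,v\}}g_{uv}(d_ud'_v+d_vd'_u).$$
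Then
$$g(z+d+d')-g(z+d)-g(z+d')+g(z)=\langle d,d'\rangle_g. \tag{1}$$

Fix a node $u_0$ and write cuts as $\delta(U)$ with $u_0\notin U$. The substitution $x_{u_0v}=y_v$, $x_{uv}=y_u+y_v-2y_uy_v$ identifies affine functions on $\mathbb R^E$ with quadratics on $V\setminus\{u_0\}$ [5]. We may therefore write an inequality as $f\ge0$ with $f$ a quadratic. Its *roots* are the equicuts at which $f=0$. For $n=2p+1$, the equicuts are the zeros of
$$\Phi(U)=(|U|-p)(|U|-p-1)=p(p+1)-x(E).$$

**Theorem 2.1** (Conforti et al. [4]). *The affine hull of $P_{EC}(K_{2p+1})$ is the hyperplane $x(E)=p(p+1)$.*

Thus a valid $f$ that is not a multiple of $\Phi$ defines a facet if and only if every quadratic vanishing on its roots is a linear combination of $f$ and $\Phi$.

The subsets of size $i$ of an $r$-element set form its *layer* $i$, for $0\le i\le r$. Part (ii) below is the exchange argument of [4].

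**Lemma 2.2.** (i) *An affine function vanishing on two consecutive layers is zero. So is a quadratic vanishing on three consecutive layers.*

(ii) *A quadratic vanishing on layers $i$ and $i+1$, where $1\le i\le r-2$, is a multiple of $(|B|-i)(|B|-i-1)$.*

**Proof.** Part (i) follows by taking first and second differences. For (ii), take distinct $u,v,w$ and a set $B$ of size $i-1$ avoiding them. The values at $B+v$, $B+w$, $B+u+v$ and $B+u+w$ give $g_{uv}=g_{uw}$. So all pair coefficients are equal. Subtract a multiple of the stated product and apply (i). □

For a tree $T$ not containing $u_0$, with degrees $d_v$, let
$$\omega(T,u_0)x=\sum_{v\in V(T)}(2-d_v)x_{u_0v}+\sum_{e\in E(T)}x_e .$$
For $A\subseteq V(T)$, let $c(A)=|A|-|E(T[A])|$ be the number of components of $T[A]$. We call $A$ *connected* if $c(A)=1$. By [7, Lemma 4.1], $\omega(T,u_0)x$ takes the value $2c(U\cap V(T))$ at $\delta(U)$.

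**Lemma 2.3.** *A quadratic on $V(T)$ vanishing on all connected sets is a multiple of $c(A)-1$.*

**Proof.** If $u,v$ are nonadjacent and $I$ is the interior of the path between them, then $I$, $I+u$, $I+v$ and $I+u+v$ are connected. Hence the coefficient of $y_uy_v$ is zero. Let the constant term be $-\tau$. Singletons show that each linear coefficient is $\tau$, and edges then show that each edge coefficient is $-\tau$. □

**Theorem 2.4** (Alon and Vũ [1]). *For every $m$ there is an invertible 0/1-matrix of order $m$ whose inverse has an entry of absolute value at least $m^{m/2}2^{-O(m)}$.*

## 3. Two-component inequalities

From now on $s\ge0$, $t\ge5$, $p=s+t$ and $h=2s+3$. We partition the nodes of $K_{2p+1}$ into $\{u_0\}$, $N$, $H$ and $R$, where
$$|N|=t,\qquad |H|=h,\qquad |R|=t-3 .$$
We fix a tree $T$ on $N$ that is not a star. Writing $E(H)$ for the set of edges inside $H$, we study the inequalities
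$$\omega(T,u_0)x+\sum_{e\in E(H)}a_ex_e\ \ge\ b. \tag{2}$$

For a cut $\delta(U)$, put $A=U\cap N$, $S=U\cap H$ and $B=U\cap R$. Then (2) reads
$$2c(A)-2+q(S)\ge0,\qquad\text{where } q(S)=a(\delta(S)\cap E(H))-b+2 .$$
The quadratic $q$ is *even*, meaning that $q(S)=q(H\setminus S)$. Every even quadratic on $H$ arises from exactly one pair $(a,b)$.

The *level* of $S$ is $j=s+1-\min(|S|,|H\setminus S|)$. The even quadratic
$$\eta(S)=(|S|-s-1)(|S|-s-2)=(s+1)(s+2)-x(E(H))$$
equals $j(j+1)$ at level $j$. We call an even quadratic $q$ *admissible* if $q\ge0$ at level $0$ and $q\ge2$ at all other levels. A set at which the relevant bound is attained is *tight*.

**Proposition 3.1.** *If $q$ is admissible, then (2) is valid for $P_{EC}(K_{2p+1})$. Every equicut with $A$ connected and $S$ tight of level $0$ is a root. For every tight set of level $1$ or $2$, there is a root with $A=\emptyset$ that meets $H$ in this set or in its complement.*

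**Proof.** If $A\ne\emptyset$, both $2c(A)-2$ and $q(S)$ are nonnegative. If $A=\emptyset$, then $|S|\ge p-|R|=s+3$, so $q(S)\ge2$. This proves validity, and the second assertion is immediate. At level $j\in\{1,2\}$, the larger of $S$ and $H\setminus S$ has $s+2+j$ nodes. Adding $t-2-j$ nodes of $R$ gives the required root. □

Our first theorem, proved in Section 5, establishes the family proposed in [7].

**Theorem 3.2.** *For every $s\ge0$, the inequality*
$$\omega(T,u_0)x-x(E(H))\ \ge\ -s(s+3) \tag{3}$$
*defines a facet of $P_{EC}(K_{2p+1})$. For every $s\ge1$ and every cycle $C$ on $s+4$ nodes of $H$, so does*
$$\omega(T,u_0)x-x(E(H))+2x(E(C))\ \ge\ 4-s(s+3). \tag{4}$$

In both cases the second component is $K_{2s+3}$, with coefficients $\pm1$. For $s=0$, (3) is the inequality with a triangle in [7, Theorem 4.5]. For $s=1$, (4) is the inequality with a chorded pentagon in [7, Theorem 4.7], and we see that only stars, rather than all 2-stars, need be excluded there.

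The number $2s+3$ cannot be lowered.

**Proposition 3.3.** *If the support of $a$ avoids $N\cup\{u_0\}$ and has at most $2s+2$ nodes, then $\omega(T,u_0)x+ax\ge b$ does not define a facet of $P_{EC}(K_{2p+1})$.*

**Proof.** Assume that the inequality is valid. Enlarge the node set of the support of $a$ to a set $H'$ of $2s+2$ nodes outside $N\cup\{u_0\}$. There remain $t-2$ other nodes.

Suppose that a root has $A\ne\emptyset$ and $|U\cap H'|\ne s+1$. The larger of $U\cap H'$ and $H'\setminus U$ has between $s+2$ and $p+1$ nodes. It can be completed to a shore of an equicut using the $t-2$ other nodes. This keeps $ax$ unchanged and lowers $\omega(T,u_0)x$ to zero, contradicting validity.

Hence the $t$ quadratics $y_v(|U\cap H'|-s-1)$, $v\in N$, vanish on all roots. They are linearly independent and $t>2$, so the face is not a facet. □

## 4. The size of the coefficients

The following is our main result. Its proof is in Section 5.

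**Theorem 4.1.** *For all sufficiently large $s$, and every tree $T$ on $t\ge5$ nodes that is not a star, there is a facet defining inequality (2) for $P_{EC}(K_{2p+1})$ such that:*

(i) *its support has exactly two components, the suspended tree and a connected graph with node set $H$;*

(ii) *some edge $e$ has $|a_e|\ge h^{h^2/2}\,2^{-O(h^2\log\log h)}$.*

*The threshold for $s$ and the implied constant do not depend on $T$.*

The exponent in (ii) is asymptotically optimal.

**Proposition 4.2.** *If (2) defines a facet of $P_{EC}(K_{2p+1})$, then $|a_e|\le h^{h^2/2}$ for all $e$.*

**Proof.** Every root has $c(A)\le1$, since otherwise replacing $A$ by a connected set of the same size would violate (2). So each root gives an equation for $(a,b)$ with coefficients in $\{0,\pm1\}$ and right-hand side $0$ or $-2$.

These equations determine $(a,b)$. Otherwise some nonzero quadratic in $S$ alone would vanish on all roots. It could not be a combination of $\Phi$ and (2), as the coefficients of a pair in $R$ and of an edge of $T$ show.

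There are $d=\binom h2+1\le h^2/2$ unknowns. Cramer's rule and Hadamard's inequality give $|a_e|\le2d^{d/2}\le h^{h^2/2}$. □

Define the *size* of a facet as the least value of $\max_e|\pi_e|$ over all inequalities $\pi x\ge\pi_0$ that define it and have $\pi$ integral.

**Corollary 4.3.** *For both $P_{EC}(K_n)$ and $P_C(K_n)$, the largest size of a facet lies between $n^{n^2/2}\,2^{-O(n^2\log\log n)}$ and $n^{n^2/2}$.*

**Proof.** A 0/1-polytope of dimension $d$ projects injectively onto some $d$ coordinates. Each facet then has a normal vector whose entries are minors of a $\{0,\pm1\}$-matrix, so its size is at most $d^{d/2}$. With $d\le\binom n2$, this gives the upper bound.

For odd $n$, apply Theorem 4.1 to a path on five nodes, so that $h=n-8$. The left-hand side of any inequality defining the same facet is $\mu$ times that of (2) plus $\lambda x(E)$, with $\mu>0$. Its coefficients include $\lambda$ (on an edge inside $R$), $\mu+\lambda$ (on an edge of $T$) and $\mu a_e+\lambda$. If they are integers, then $\mu\ge1$, and one of them has absolute value at least $|a_e|/2$.

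For even $n$, deleting a node $u$ maps $P_{EC}(K_n)$ isomorphically onto $P_{EC}(K_{n-1})$, because the equations $x(\delta(v))=n/2$ determine the variables $x_{uv}$. Eliminating these variables preserves integrality and at most triples the largest coefficient. So the bound carries over.

Finally, $P_{EC}(K_n)$ is a face of $P_C(K_n)$. Each of its facets is therefore defined by some facet defining inequality of $P_C(K_n)$. □

## 5. Proofs

Both theorems rest on the following lemma, which reduces the problem to $H$.

**Lemma 5.1.** *Let $q$ be admissible, and suppose that its tight sets of level $0$ affinely span $\mathbb R^H$. Then every quadratic $f'$ vanishing on the roots of (2) has the form*
$$f'=\lambda\Phi+\tau(2c(A)-2)+q'(S),$$
*where $q'$ is even, vanishes on the tight sets of level $0$, and equals $2\tau$ on the tight sets of levels $1$ and $2$. The numbers $\lambda$ and $\tau$ depend linearly on $f'$.*

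**Proof.** Below, $A$ is connected and $S$ is tight of level $0$. Such sets $S$ are closed under complementation. The following table records when a set $B\subseteq R$ completes $(A,S)$ to a root.

| size of $S$ | sizes required of $B$ | both are possible if | at least one is possible if |
|---|---|---|---|
| $s+1$ | $t-1-\lvert A\rvert,\ t-\lvert A\rvert$ | $3\le\lvert A\rvert\le t-1$ | $2\le\lvert A\rvert\le t$ |
| $s+2$ | $t-2-\lvert A\rvert,\ t-1-\lvert A\rvert$ | $2\le\lvert A\rvert\le t-2$ | $1\le\lvert A\rvert\le t-1$ |

Since $T$ is not a star, each node is an end of a path on three nodes. Hence the connected sets of sizes $2$ and $3$ affinely span $\mathbb R^N$.

(a) All pairs in $R$ have the same coefficient in $f'$. This is trivial if $|R|=2$. Otherwise take $|S|=s+1$ and $|A|=t-2$, and apply Lemma 2.2(ii). After subtracting a multiple of $\Phi$, we may assume that these coefficients are zero.

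(b) For $v\in R$, the coefficient of $y_v$ is now an affine function of $(A,S)$. By Lemma 2.2(i), it vanishes whenever both sizes of $B$ are possible. Taking $|A|=3$ and varying $S$ shows that it does not depend on $S$. It then vanishes on all connected sets of sizes $2$ and $3$, so it is zero. Thus $f'$ does not depend on $B$.

(c) We have $f'(A,S)=0$ for $|A|\in\{2,3\}$ and all $S$. By (1), no pair between $N$ and $H$ occurs in $f'$. Write $f'=f_1(A)+q'(S)$, choosing the constant term so that $q'$ vanishes on the tight sets of level $0$. By the last column of the table, $f_1$ vanishes on all connected sets. Lemma 2.3 gives $f_1=\tau(2c(A)-2)$.

(d) The function $q'(S)-q'(H\setminus S)$ is affine and vanishes on an affinely spanning family, so $q'$ is even. The roots with $A=\emptyset$ in Proposition 3.1 give the values $2\tau$. Finally, in the original $f'$, a pair in $R$ has coefficient $2\lambda$ and an edge of $T$ has coefficient $2\lambda-2\tau$. This proves the last assertion. □

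**Proof of Theorem 3.2.** In each case we check the hypotheses of Lemma 5.1 and show that $q'=\tau q$.

(a) For (3) we have $q=\eta$. This is admissible, and all sets of levels $0$ and $1$ are tight. The sets of level $0$ affinely span $\mathbb R^H$. By Lemma 2.2(ii), $q'$ is a multiple of $\eta$, and level $1$ shows that the multiple is $\tau$.

(b) For (4) we have $q=\eta+2(x(E(C))-2)$. If $C$ is cut, then $q\ge\eta$. If not, the level is at least $2$ and $q\ge6-4=2$. So $q$ is admissible.

Call a nonempty proper set of consecutive nodes of $C$ an *arc*, and put $F=H\setminus V(C)$, so that $|F|=s-1$. The set $V(C)$ is tight of level $2$. Also tight is every $S$ with $s\le|S|\le s+3$ that meets $C$ in an arc. Each node of $H$ can be added to some arc of length $s+1$ to give another tight set of level $0$. So the spanning hypothesis holds.

The even quadratic $\psi=q'-\tau\eta$ vanishes on the tight sets of levels $0$ and $1$. Adding at most two nodes of $F$ to an arc of length $s$ shows that no pair in $F$ occurs in $\psi$. For $v\in F$, the coefficient of $y_v$ vanishes on the arcs of lengths $s$ and $s+1$, which affinely span $\mathbb R^{V(C)}$. Thus $\psi$ does not depend on $F$.

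Every arc extends, by nodes of $F$, to a set of size between $s$ and $s+3$. So $\psi$ vanishes on all arcs. Apply Lemma 2.3 to $C$ minus one node. By evenness we get $\psi=\nu(x(E(C))-2)$ for some $\nu$. At $S=V(C)$ this reads $2\tau-6\tau=-2\nu$. Hence $\nu=2\tau$ and $q'=\tau q$. □

We turn to Theorem 4.1. By a *simplex* we mean an affinely independent set of 0/1-points. Every function on a simplex agrees there with an affine function.

**Lemma 5.2.** *For every $m$ there are a vector $w\in\mathbb R^{m+1}$ and a nonnegative quadratic $\theta$ on $\{0,1\}^{m+1}$ such that:*

(i) *one coordinate of $w$ equals $1$ and another equals $W$, where $|W|\ge m^{m/2}2^{-O(m)}$;*

(ii) *the zeros of $\theta$ form a simplex $\{z_0,\dots,z_m\}$ whose affine hull is the hyperplane $w\cdot y=0$.*

**Proof.** Let $M$ be the matrix of Theorem 2.4, and let the large entry lie in the column $v=M^{-1}e_j$. Put $w=(-v,1)$. The origin and the rows of $(M\mid e_j)$ affinely span the hyperplane $\Pi=\{y:w\cdot y=0\}$.

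Consider the nonnegative quadratics whose zero set has affine hull $\Pi$. One of them is $(w\cdot y)^2$. Choose such a $\theta$ whose zero set $Z$ is smallest, and suppose that $Z$ is not a simplex.

Some quadratic $\varphi$ is then not affine on $Z$. Otherwise the affine functions on $Z$ would be closed under products and, as they separate points, would include all functions on $Z$.

The affine functions $\ell$ on $\Pi$ with $\ell\le\varphi$ on $Z$ form a nonempty pointed polyhedron. At a vertex, equality holds on a proper subset of $Z$ that spans $\Pi$. For large $L$, the quadratic $\varphi-\ell+L\theta$ is nonnegative and has this subset as its zero set. This contradicts the choice of $\theta$. □

The next lemma is the heart of the construction. We take $k$ copies of this simplex. Each copy multiplies a coefficient by $W$, and does so once for each of the $m$ directions of each other copy. We arrange all $mk(k-1)$ multiplications in series.

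**Lemma 5.3.** *For all sufficiently large $s$ there are an integer $D\ge0$, a set $X$ with $|X|\le2s-D$, a set $Z\subseteq\{0,1\}^X$ and a 0/1-point $z^*$ with $s+4$ ones such that the following hold.*

(i) *Every point of $Z$ has between $s-D$ and $s+3$ ones, and some point of $Z$ has at most $s$ ones. The points of $Z$ with at most $s+2$ ones affinely span $\mathbb R^X$.*

(ii) *Some quadratic $g$ vanishes on $Z$, equals $-4$ at $z^*$, and is nonnegative at every 0/1-point other than $z^*$.*

(iii) *Every quadratic that vanishes on $Z$ and equals $-4$ at $z^*$ has a pair coefficient of absolute value $4\Gamma$, where $\log\Gamma\ge2s^2\log s-O(s^2\log\log s)$.*

**Proof.** Put $k=\lceil\log s\rceil$, $m=\lfloor2s/(k+4)\rfloor$ and $D=2m+3$. Take $w$, $W$, $\theta$ and $z_0,\dots,z_m$ from Lemma 5.2. We use the same symbol for a variable and its unit vector.

**(a) The variables.** We first define a set $Y$ with three kinds of variables.

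- There are $k$ *blocks* $y^1,\dots,y^k$, each with $m+1$ variables. Block $l$ carries a copy $\Sigma^l=\{z^l_0,\dots,z^l_m\}$ of the simplex. The vectors $d^l_i=z^l_i-z^l_{i-1}$, $1\le i\le m$, form a basis of $w^\perp$ in this block. Let $u^l$ and $v^l$ be the variables of the block on which $w$ equals $1$ and $W$, respectively.

- There is a *register* $r_0,\dots,r_m$. The nonnegative quadratic $\theta_0=\sum_{i=1}^m r_i(1-r_{i-1})$ vanishes exactly on the simplex $\Sigma^0=\{\rho_0,\dots,\rho_{m+1}\}$, where $\rho_i=r_0+\dots+r_{i-1}$.

- For each $l$ there are *connectors* $c_{l,0},\dots,c_{l,k-1}$. We write $\alpha_l=c_{l,0}$ and $\beta_l=c_{l,k-1}$.

For each $l$, list the other blocks as $l_1,\dots,l_{k-1}$. Put $(\varepsilon_l,e_l)=(0,m)$ for odd $l$ and $(\varepsilon_l,e_l)=(1,0)$ for even $l$. For $\varepsilon\in\{0,1\}$, let
$$\Delta^l_\varepsilon=\{(z^l_i,\rho_{i+\varepsilon}):0\le i\le m\}.$$
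This is a simplex on block $l$ and the register, with consecutive differences $d^l_i+r_{i-1+\varepsilon}$. Let $[u]=\{0,u\}$ and $[u+v]=\{0,u+v\}$ denote simplices on one and two variables.

**(b) The cells.** A *cell* is a product of simplices on disjoint sets of variables, which we call its *active* variables. We use the following cells, for all indices that make sense.

1. $\Sigma^l\times\Sigma^{l'}$, for $1\le l<l'\le k$.
2. $[c_{l,j-1}+u^{l_j}]\times\Sigma^l$ and $[c_{l,j}+v^{l_j}]\times\Sigma^l$.
3. $[\alpha_l]\times\Delta^l_{\varepsilon_l}$ and $[\beta_l]\times\Delta^l_{1-\varepsilon_l}$.
4. $[\alpha_l+\beta_l]\times\Sigma^0$.
5. $[\alpha_l+\alpha_{l+1}]\times[r_{e_l}]$.
6. $[c_{l,j}]$.
7. The *special cell* $[\alpha_1]\times[r_0]$.

There are $O(k^2)$ cells, each with at most $D$ active variables. The differences of points within cells span $\mathbb R^Y$. Indeed, type 6 gives the connectors, type 2 then gives the blocks, and type 4 gives the register.

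Add a vector $\xi$ of *selector* variables, one fewer than the number of cells. Label the cells bijectively by the zero vector and the unit vectors in these variables. Let $X$ consist of $Y$ and the selectors. For large $s$,
$$|X|+D=(k+3)m+O(k^2)\le2s .$$

Extend each cell to a subset of $\{0,1\}^X$ by setting $\xi$ to its label and fixing its inactive variables. There are $(2-o(1))s$ inactive variables. We can therefore make the number of fixed ones, including those of the label, equal to $s+2$ for the special cell and $s-D$ for every other cell.

Let $z^*$ be the point of the extended special cell with $\alpha_1=r_0=1$. Let $Z$ consist of all other points of the extended cells. Assertion (i) follows, because cells of types 1–6 supply all directions in $\mathbb R^Y$ and every label occurs on a point with at most $s+2$ ones.

**(c) One quadratic exposes all the cells.** Call $\{u,v\}$ a *tied pair* if $[u+v]$ occurs in the list. Let $I$ be an affine function with $I(z_i)=i$, and let $J=r_0+\dots+r_m$, viewed as a function. For a large constant $L$, define a quadratic on $Y$ by
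$$Q=L\Big(\theta_0+\sum_l\theta(y^l)\Big)-2J\sum_lI(y^l)+\sum_{\{u,v\}\text{ tied}}(u-v)^2 .$$
We claim that each cell $C$ has an affine function $\ell_C$ such that $Q+\ell_C$ is nonnegative on $\{0,1\}^Y$ and vanishes exactly on $C$, with its inactive variables fixed as in (b).

Any deviation from the fixed values can be penalized by a large multiple of the Hamming distance, which is affine. So only the products of two active variables in $Q$ matter.

No connector $c_{l,j}$ is tied to block $l$ or to the register, and no two block variables are tied. Hence the only tied pair among the active variables of a cell is the displayed one, if there is one.

Suppose that $C$ is not of type 3. Up to an affine function, the active part of $Q$ is the sum of the terms $L\theta(y^l)$ or $L\theta_0$ for its factors $\Sigma^l$ or $\Sigma^0$, together with $(u-v)^2$ for its factor $[u+v]$, where present. This sum is nonnegative and has zero set $C$.

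For a cell of type 3 with factor $\Delta^l_\varepsilon$, the active part is $L(\theta_0+\theta(y^l))-2JI(y^l)$. The functions $I^2$ and $J^2$ agree with affine functions on $\Sigma^l$ and $\Sigma^0$. After adding an affine function independent of $L$, the active part therefore equals $(J-I-\varepsilon)^2$ on $\Sigma^l\times\Sigma^0$. It is positive elsewhere if $L$ is large. This proves the claim.

Let $\chi_C(\xi)$ be the affine function equal to $1$ at the label of $C$ and $0$ at the other labels. For large $L'$, the quadratic
$$g_0=Q+\sum_C\chi_C(\xi)\,\ell_C+L'\sum_{i<j}\xi_i\xi_j$$
is nonnegative on $\{0,1\}^X$, and its zero set is $Z\cup\{z^*\}$.

**(d) The equations imposed by the cells.** By (1), a quadratic agrees with an affine function on a product of two simplices if and only if
$$\langle d,d'\rangle=0\quad\text{for all differences }d\text{ in the first factor and }d'\text{ in the second.} \tag{5}$$
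For sufficiency, note that (5) makes the function a sum of two functions, one on each simplex.

Let $g'$ vanish on $Z$ with $g'(z^*)=-4$. Then (5) holds for $g'$ on all cells of types 1–5. Put $\sigma_{l,i}=\langle\alpha_l,r_i\rangle$, which is a pair coefficient of $g'$. The special cell gives
$$\sigma_{1,0}=-4. \tag{6}$$

Let $d=d^l_i$. The vector $v^{l_j}-Wu^{l_j}$ lies in $w^\perp$ in block $l_j$, so type 1 gives $\langle v^{l_j},d\rangle=W\langle u^{l_j},d\rangle$. Type 2 turns this into $\langle c_{l,j},d\rangle=W\langle c_{l,j-1},d\rangle$. Hence
$$\langle\beta_l,d^l_i\rangle=W^{k-1}\langle\alpha_l,d^l_i\rangle .$$
Types 3 and 4 give $\langle\alpha_l,d^l_i\rangle=-\sigma_{l,i-1+\varepsilon_l}$ and $\langle\beta_l,d^l_i\rangle=\sigma_{l,i-\varepsilon_l}$. Together with type 5, we obtain
$$\sigma_{l,i-\varepsilon_l}=-W^{k-1}\sigma_{l,i-1+\varepsilon_l}\quad(1\le i\le m),\qquad \sigma_{l+1,e_l}=-\sigma_{l,e_l}\quad(l<k). \tag{7}$$

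These equations link the entries of the array $(\sigma_{l,i})$ along a single path. It starts at $\sigma_{1,0}$, runs through odd rows from left to right, and runs through even rows from right to left. Thus (6) and (7) have exactly one solution, and
$$|\sigma_{k,e_k}|=4\Gamma,\qquad\text{where }\Gamma=|W|^{mk(k-1)} .$$
Since $m^2k(k-1)=4s^2(1-O(1/k))$ and $\log m=\log s-O(\log\log s)$,
$$\log\Gamma\ \ge\ \tfrac12m^2k(k-1)\big(\log m-O(1)\big)\ \ge\ 2s^2\log s-O(s^2\log\log s).$$
This proves (iii).

**(e) The equations can be satisfied.** Let $\sigma$ be the solution of (6) and (7). Choose linear forms $\pi_l$ on the blocks with $\pi_l(d^l_i)=-\sigma_{l,i-1+\varepsilon_l}$, and put
$$Q'=\sum_{l=1}^k\left[(\alpha_l-\beta_l)\sum_{i=0}^m\sigma_{l,i}r_i+\pi_l(y^l)\Big(\sum_{j=0}^{k-1}W^jc_{l,j}-\sum_{j=1}^{k-1}W^{j-1}\,w\cdot y^{l_j}\Big)\right].$$
We check (5) for $Q'$.

- For type 1, it holds because $w\cdot d^l_i=0$.
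- For type 2, the two products are $\pi_l(d^l_i)(W^{j-1}-W^{j-1})$ and $\pi_l(d^l_i)(W^j-W^{j-1}W)$, both zero.
- For type 3, they are $\pi_l(d^l_i)+\sigma_{l,i-1+\varepsilon_l}$ and $W^{k-1}\pi_l(d^l_i)-\sigma_{l,i-\varepsilon_l}$. These vanish by the choice of $\pi_l$ and by (7).
- For type 4, the product is $\sigma_{l,i}-\sigma_{l,i}=0$.
- For type 5, it is $\sigma_{l,e_l}+\sigma_{l+1,e_l}=0$.

Cells of type 6 impose no condition. So every cell $C$ of types 1–6 has an affine function $\ell'_C$ such that $Q'+\ell'_C$ vanishes on it. For the special cell, choose $\ell'_C$ so that $Q'+\ell'_C$ vanishes at the three points other than $z^*$. Its value at $z^*$ is then $\sigma_{1,0}=-4$.

For large $L''$, the quadratic
$$g=Q'+\sum_C\chi_C(\xi)\,\ell'_C+L''g_0$$
satisfies (ii). □

**Proof of Theorem 4.1.** Take $X$, $D$, $Z$, $z^*$ and $g$ from Lemma 5.3. Partition $H$ as $\{h_0\}\cup X\cup F$, so that $|F|=2s+2-|X|\ge D+2$. Let $q$ be the even quadratic on $H$ with
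$$q(S)=\eta(S)+g(S\cap X)\qquad\text{for }h_0\notin S .$$

(a) *The quadratic $q$ is admissible.* Let $h_0\notin S$. If $S\cap X\ne z^*$, then $q(S)\ge\eta(S)$. If $S\cap X=z^*$, then $|S|\ge s+4$, so $q(S)\ge6-4=2$.

The set $z^*$ is tight of level $2$. The sets
$$z\cup F',\qquad z\in Z,\quad F'\subseteq F,\quad s\le|z|+|F'|\le s+3, \tag{8}$$
are tight of level $0$ or $1$.

(b) *The tight sets of level $0$ affinely span $\mathbb R^H$.* A point of $Z$ with at most $s$ ones can be completed by nodes of $F$ to both sizes $s+1$ and $s+2$. Differences of such sets give all unit vectors of $F$. Every $z\in Z$ with at most $s+2$ ones can be completed to size $s+2$, and these points affinely span $\mathbb R^X$. Complementation supplies a set containing $h_0$.

(c) *Choosing a facet.* By Proposition 3.1, $f=2c(A)-2+q(S)$ is valid and has a root. By Farkas' lemma, it is a positive combination of facet defining quadratics plus a multiple of $\Phi$. Each of these quadratics vanishes on all roots of $f$, so Lemma 5.1 applies to it.

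The parameter $\tau$ is linear, equals $1$ for $f$, and equals $0$ for $\Phi$. Hence one of these facets has $\tau>0$. After scaling and subtracting a multiple of $\Phi$, it is defined by
$$2c(A)-2+q'(S)\ge0 .$$
This inequality has the form (2).

(d) *Its coefficients.* Consider $\psi=q'-\eta$ on the subsets of $X\cup F$. By Lemma 5.1, it vanishes on the sets (8), and $\psi(z^*)=2-6=-4$.

For a point $z\in Z$ with at most $s$ ones, (8) covers three consecutive layers of $F$. So no pair in $F$ occurs in $\psi$. For every $z\in Z$ with at most $s+2$ ones, (8) covers two consecutive layers. Thus, for $v\in F$, the coefficient of $y_v$ vanishes on an affinely spanning subset of $\mathbb R^X$. It follows that $\psi$ depends only on $S\cap X$.

Every $z\in Z$ occurs in (8), so $\psi$ vanishes on $Z$. By Lemma 5.3(iii), $|\psi_{uv}|=4\Gamma$ for some $u,v\in X$.

Now return to edge variables. The term $\eta$ contributes $-1$ to every edge of $E(H)$, while $\psi$ contributes only to edges inside $X\cup\{h_0\}$. Therefore every edge of $E(H)$ that meets $F$ has coefficient $-1$, which proves (i). Moreover,
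$$a_{uv}=-1-\psi_{uv}/2=-1\pm2\Gamma .$$
Since $h=2s+3$, the bound on $\Gamma$ proves (ii). □

## 6. Concluding remarks

The inequalities (2) include both the $\pm1$ families (3) and (4) and facets whose coefficients have, asymptotically, as many digits as Hadamard's inequality permits. Any rule that generates all facets of the form (2) must therefore produce numbers with $\Theta(s^2\log s)$ digits.

Three questions remain. First, the facet in Theorem 4.1 is selected by Farkas' lemma, and some of its coefficients inside $X\cup\{h_0\}$ may be zero. We do not know whether the same bound holds when the second component is required to be complete.

Second, the two inequalities of [7] that we have extended have right-hand side zero, while (3) and (4) do not for $s\ge2$. We have not decided whether a facet with a complete second component and right-hand side zero exists for every $s$.

Third, the factor $2^{O(n^2\log\log n)}$ in Corollary 4.3 comes from using about $\log n$ blocks and making no use of the pairs inside a block. It would be interesting to reduce it to $2^{O(n^2)}$.

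## References

[1] N. Alon and V.H. Vũ, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, *J. Combin. Theory Ser. A* 79 (1997) 133–160.

[2] D. Avis and V.P. Grishukhin, A bound on the $k$-gonality of facets of the hypermetric cone and related complexity problems, *Comput. Geom.* 2 (1993) 241–254.

[3] E. Boros and P.L. Hammer, Cut-polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean functions, *Math. Oper. Res.* 18 (1993) 245–253.

[4] M. Conforti, M.R. Rao and A. Sassano, The equipartition polytope I and II, *Math. Programming* 49 (1990) 49–70 and 71–90.

[5] C. De Simone, The cut polytope and the Boolean quadric polytope, *Discrete Math.* 79 (1989/90) 71–75.

[6] C.C. de Souza, *The graph equipartition problem: optimal solutions, extensions and applications*, Ph.D. thesis, Université Catholique de Louvain, 1993 (cited as reported in [7]).

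[7] C.C. de Souza and M. Laurent, Some new classes of facets for the equicut polytope, *Discrete Appl. Math.* 62 (1995) 167–191.

[8] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, Berlin, 1997.

[9] J. Håstad, On the size of weights for threshold gates, *SIAM J. Discrete Math.* 7 (1994) 484–492.

[10] A. Newman, Small simplicial complexes with prescribed torsion in homology, arXiv:1707.09271.

[11] G.M. Ziegler, Lectures on 0/1-polytopes, arXiv:math/9909177.
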